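# Sharp Thresholds for Wavelet Shrinkage of the Continuous Log Periodogram

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noise in the wavelet coefficients of the log periodogram when the coefficients are integrals over all frequencies, instead of sums over the Fourier frequencies. The data are $n$ values of a stationary Gaussian series whose spectral density is bounded above and away from zero. The wavelet is Hölder continuous and compactly supported, with two vanishing moments. No independence approximation is made.

At a scale of $L=o(\log n)$ Fourier frequencies, the largest noise coefficient is asymptotic to
$$L^{3/2}\,\Phi\big(L^{-2}\log n\big),$$
where $\Phi$ is the value of a constrained variational problem for the functional in the strong Szegő theorem. At the finest level this has order $\sqrt{\log n/\log\log n}$, so the spikes of order $\log n$ found by Gao (1997) disappear. The largest noise coefficient over all levels has order
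$$(\log n)^{3/4},$$
and this order is reached at $L\asymp\sqrt{\log n}$.

If the spectral density also has one-sided limits, the sharp threshold for $\log n\ll L\le n/\log n$ is $\sigma\sqrt{2\log(n/L)}$, with $\sigma^2\approx1.325$ in place of $\pi^2/6$. We then obtain thresholds that remove the noise at all levels simultaneously. For $L\asymp\log n$ we prove only an upper bound.

**Key Words and Phrases:** Log Spectrum Estimation; Wavelet Shrinkage; Large Deviations; Zeros of Random Polynomials; Toeplitz Determinants.

## 1 Introduction

Let $X_0,\dots,X_{n-1}$ be a segment of a real stationary Gaussian series with mean zero, where $n$ is a power of two. Its covariances are $\gamma(s)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{is\omega}f(\omega)\,d\omega$. We would like a reconstruction of $\log f$ that contains no noise and uses thresholds as low as possible.

Three kinds of wavelet method are available.

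- Thresholding the periodogram (Neumann, 1996; Bigot et al., 2009). The noise level then depends on the unknown spectrum.
- Thresholding a log multitaper estimate (Walden, Percival and McCoy, 1998). The noise is closer to Gaussian, at some cost in resolution.
- Thresholding the log periodogram at the Fourier frequencies (Moulin, 1994; Gao, 1997).

Gao analyzed the third method in the model of Wahba (1980), which treats the ordinates as independent exponential variables. He showed that the finest levels need thresholds of order $\log n$, far above the Gaussian order $\sqrt{\log n}$.

The logarithm of the periodogram is not band-limited, however, so sampling it changes its wavelet coefficients. We ask how large the noise in the log periodogram itself is. The answer is that the order $\log n$ comes from the sampling. Without sampling, the finest levels have *less* than Gaussian noise, and the largest noise appears at an intermediate scale that plays no special role in Wahba's model.

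We consider the following procedure.

**[1]** Measure frequency in units of $2\pi/n$ and form
$$F(x)=n^{-1/2}\sum_{t=0}^{n-1}X_te^{i\tau_tx},\qquad \tau_t=\frac{2\pi}{n}\Big(t-\frac{n-1}2\Big),\qquad u(x)=\log|F(x)|^2. \tag{1}$$

**[2]** For $L=2^j$, $1\le j\le\log_2n$ and $0\le k<n/L$, compute
$$y_{j,k}=L^{-1/2}\int_{\mathbb R}\psi(x/L-k)\,u(x)\,dx. \tag{2}$$

**[3]** Soft threshold $y_{j,k}$ at $(1+\varepsilon)t_{j,n}$, with $t_{j,n}$ given in (5) below.

**[4]** Invert the periodic wavelet transform, adding Euler's constant $\gamma_E$ to the mean.

Throughout, $\psi$ is real, Hölder continuous and compactly supported, with $\int\psi=\int x\psi=0$ and $\int\psi^2=1$. This covers the usual Daubechies families apart from the Haar wavelet. We use two conditions on the spectrum.

**(A)** $\kappa^{-1}\le f\le\kappa$ for some $\kappa$.

**(B)** $f$ has one-sided limits at every point.

To define the thresholds, let $p_\delta(x)=\delta/\{\pi(x^2+\delta^2)\}$ be the Poisson kernel. Call a nonnegative function or measure $h$ on $\mathbb R$ *admissible* if
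$$p_\delta*h\le h+2\pi\delta\qquad\text{for all }\delta>0. \tag{3}$$
With $\hat h(\omega)=\int e^{-i\omega x}h$, put
$$\mathcal E(h)=\frac1{8\pi^2}\int|\omega||\hat h(\omega)|^2d\omega=\frac1{8\pi^2}\iint\Big(\frac{h(x)-h(y)}{x-y}\Big)^2dx\,dy,\qquad J(h)=\int h+\mathcal E(h).$$
The second expression for $\mathcal E$ applies to functions, and $J=\infty$ when $h$ has infinite mass. Define
$$\Phi(q)=\sup\Big\{\Big|\int\psi h\Big| : h\text{ admissible},\ J(h)\le q\Big\}. \tag{4}$$
With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, set
$$a=\max|\psi|,\qquad b=\max_{w\in\mathbb R}\Big|\int\psi(x)\log|x-w|\,dx\Big|,\qquad \sigma^2=\sum_{m\ge1}\frac1{m^2}\int\operatorname{sinc}^{2m}\approx1.325 .$$
Write $\lambda=\log n$ and $\lambda_j=\log\max(n/L,\lambda)$. Let $\rho_n\le\lambda^{1/4}$ tend to infinity, as slowly as we please. The thresholds are
$$t_{j,n}=\begin{cases}L^{3/2}\,\Phi(\lambda/L^2), & L\le\lambda/\rho_n,\\[2pt] \pi\sqrt{\lambda/3}+a\lambda/\sqrt L, & \lambda/\rho_n<L<\rho_n\lambda,\\[2pt] \sigma\sqrt{2\lambda_j}, & L\ge\rho_n\lambda.\end{cases} \tag{5}$$
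They do not depend on $f$. Let $Z_j=\max_k|y_{j,k}-Ey_{j,k}|$.

**Theorem 1** *Under (A) and (B), for every $\varepsilon>0$,*
$$P\Big\{\bigcup_j\,[Z_j>(1+\varepsilon)t_{j,n}]\Big\}\to0 .$$
*If the union is restricted to $L\le\lambda/\rho_n$, (A) alone suffices.*

**Theorem 2** *Let $j=j_n$. Suppose that (A) holds and $L\le\lambda/\rho_n$, or that (A) and (B) hold and $\rho_n\lambda\le L\le n/\lambda$. Then for every $\varepsilon>0$,*
$$P\{Z_j>(1-\varepsilon)t_{j,n}\}\to1 .$$

Thus the thresholds remove all the noise, and in these two ranges they cannot be lowered by any fixed fraction. The third theorem describes their size.

**Theorem 3** *We have $\Phi(q)\sim aq$ as $q\to0$ and $\Phi(q)\sim b\sqrt{8q/\log q}$ as $q\to\infty$. Under (A), for each fixed $j$,*
$$Z_j\Big/\sqrt{\frac{\log n}{\log\log n}}\ \to\ 2^{(j+3)/2}\,b\qquad\text{in probability}.$$
*Also under (A), there are $c,C>0$, depending only on $\psi$, such that*
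$$P\big\{c(\log n)^{3/4}\le\max_jZ_j\le C(\log n)^{3/4}\big\}\to1 .$$

In particular, a Gaussian threshold is more than enough at the finest levels, which is the opposite of Gao's conclusion for the sampled transform. A Gaussian threshold fails, whatever its constant, when $\log\log n\ll L\ll\log n$.

The closest results in probability concern zeros of random analytic functions. Zeitouni and Zelditch (2010) proved a large deviation principle at speed $n^2$ for all the zeros of a Gaussian polynomial; Butez (2016) treats real coefficients. Such global statements do not detect events of probability $1/n$ that involve about $\sqrt{\log n}$ zeros, and those events determine our thresholds.

For the planar Gaussian entire function, Nazarov, Sodin and Volberg (2008) found several regimes of deviation, Krishnapur (2006) treated overcrowding, and Ghosh and Nishry (2019) solved a constrained energy problem. Feldheim, Feldheim and Priya (2023) found a transition from exponential to Gaussian decay for counts of real zeros of band-limited processes. These papers suggest the picture in Section 2. We do not use their theorems.

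## 2 The Choice of Thresholds

This section explains (5) informally. Proofs are in the Appendix. A threshold is reached by the most damaging local event whose probability is about one over the number of coefficients.

### 2.1 Normal Approximation

Locally $F/\sqrt f$ resembles the circular complex Gaussian process $\zeta$ with covariance $\operatorname{sinc}(x-x')$. For standard complex Gaussian variables with correlation $\rho$, the covariance of the logarithms of their squared moduli is $\sum_m|\rho|^{2m}/m^2$; see Shiffman and Zelditch (2008). Summing over integer lags gives $\pi^2/6$. Integrating over all lags gives the smaller number $\sigma^2$.

### 2.2 Wahba's Approximation and Szegő's Correction

At finer levels a large coefficient is caused by a trough $u\approx-H$. In Wahba's model such a trough has probability about $\exp(-\int H)$. The best use of the budget $\int H=\lambda$ is a narrow trough at the extremum of $\psi$, which gives the threshold $a\lambda/\sqrt L$.

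A trough in the continuous function has probability about the reciprocal of a Toeplitz determinant with symbol $e^H$. The strong Szegő theorem suggests $\exp\{-J(H)\}$, so Wahba's model retains only the first term of $J$.

There is also a constraint. Let $\Lambda$ be the Fourier multiplier $|\omega|$. Then $1+\Lambda H/2\pi$ represents the density of the zeros of $F$ and must be nonnegative. This is (3).

For $H(x)=Lh(x/L)$ the constraint is unchanged and $J(H)=L^2J(h)$. This leads to (4). The two terms of $J$ balance when the width and depth of the trough both have order $\sqrt\lambda$. The coefficient then has order $\lambda^{3/4}$.

### 2.3 Clusters of Zeros

When $L\ll\sqrt\lambda$, the best trough comes from a cluster of zeros. Each zero contributes at most $2b\sqrt L$ to (2), however close it is to the real axis. Gathering $m$ zeros in a region of size $L$ has probability about $\exp\{-m^2\log(m/L)\}$. This gives the threshold $2bm_*\sqrt L$, where
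$$m_*=\sqrt{2\lambda/\log(\lambda/L^2)}. \tag{6}$$

## 3 Consequences for Estimation

Let $\theta_{j,k}$ be defined by (2) with $\log f(2\pi x/n)$ in place of $u(x)$. Let $\hat\theta_{j,k}$ be the output of step [3].

**Corollary 1** *If $f$ satisfies (A) and has bounded variation, then with probability tending to one, for all $j$ and $k$,*
$$|\hat\theta_{j,k}|\le|\theta_{j,k}|,\qquad |\hat\theta_{j,k}-\theta_{j,k}|\le\min\{|\theta_{j,k}|,\,2(1+\varepsilon)t_{j,n}\}.$$

For an orthonormal wavelet this is the de-noising property of Donoho (1995): the estimate is at least as smooth as $\log f$ in every Besov sequence seminorm. Here it holds for the actual time series, and the spectrum may have jumps.

The integrals in (2) can be replaced by zero padding.

**Corollary 2** *Let $\psi$ be Hölder of order $\alpha\le1$, and let $R$ be an integer with $\lambda^{5/\alpha}\le R\le n$. Theorems 1–3 remain true when (2) is replaced by its Riemann sum over $R^{-1}\mathbb Z$.*

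The required values of $u$ therefore come from one fast Fourier transform of length $n(\log n)^{O(1)}$.

These results are asymptotic, and the regimes separate slowly. We make no claim about their accuracy at ordinary sample sizes. The exact constant for $L\asymp\log n$ is not determined here.

## 4 Appendix

### 4.1 Table of Cases and Notation

Every sequence of levels has a subsequence in one of five cases.

| Case | Scale | Threshold $t$ | Conditions |
|---|---|---|---|
| (a) | $L^2/\lambda\to0$ | $2bm_*\sqrt L$ | (A) |
| (b) | $\lambda/L^2\to q\in(0,\infty)$ | $L^{3/2}\Phi(q)$ | (A) |
| (c) | $L^2/\lambda\to\infty$, $L/\lambda\to0$ | $a\lambda/\sqrt L$ | (A) |
| (d) | $L/\lambda$ has a limit in $(0,\infty)$ | $\pi\sqrt{\lambda/3}+a\lambda/\sqrt L$ | (A), (B) |
| (e) | $L/\lambda\to\infty$ | $\sigma\sqrt{2\lambda_j}$ | (A), (B) |

We prove in every case that, for some $c>0$ and all large $n$,
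$$P\{Z_j>(1+\varepsilon)t\}\le e^{-c\lambda_j}. \tag{7}$$
In cases (a)–(c), and in case (e) with $L\le n/\lambda$, we also prove
$$P\{Z_j>(1-\varepsilon)t\}\to1. \tag{8}$$
The theorems are deduced in Section 4.4. Constants may depend on anything fixed before $n\to\infty$.

Write $x_0=Lk$ and $S_k=\sqrt L\,y_{j,k}$. We abbreviate $f(2\pi x/n)$ to $f(x)$. The covariance matrix $\Sigma$ of $X$ satisfies $\kappa^{-1}I\le\Sigma\le\kappa I$, and we write $X=\Sigma^{1/2}\xi$ with $\xi$ standard normal. For $v\in\mathbb C^n$, define $F_v$ by (1) with $v$ in place of $X$. For every real $s$,
$$\sum_{i=0}^{n-1}|F_v(i+s)|^2=\int_0^n|F_v|^2=|v|^2. \tag{9}$$

For white noise, $EF(x)\overline{F(x')}=K(x-x')$ and $EF(x)F(x')=K(x+x')$, where
$$K(x)=\frac{\sin\pi x}{n\sin(\pi x/n)},\qquad |K(x)|\le\frac1{2\operatorname{dist}(x,n\mathbb Z)}.$$
Call $k$ *ordinary* if $x_0$ is at distance at least $n^\beta$ from $(n/2)\mathbb Z$, where $\beta>0$ is a small constant. There are $O(n^\beta)$ other locations.

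Every nonzero centered Gaussian variable $W$ in $\mathbb C=\mathbb R^2$ satisfies
$$E\exp\big\{\tfrac14\big|\log(|W|^2/E|W|^2)\big|\big\}\le C. \tag{10}$$
Hence $ES_k=O(L)$, and centering is negligible in cases (a)–(c).

Let $\Omega$ be the event $\sup_{\mathbb R}|F|\le M:=C\sqrt\lambda$. Bernstein's inequality for trigonometric polynomials and a union bound over a grid give $P(\Omega^c)\le n^{-3}$. On $\Omega$ we have $|F(z)|\le Me^{\pi|\operatorname{Im}z|}$.

Finally, if $h$ is admissible and $0<s<1$, then $sh$ is admissible and $J(sh)\le sJ(h)$. So $\Phi$ is nondecreasing with $\Phi(sq)\ge s\Phi(q)$. Small smooth bumps are admissible. Hence $0<\Phi(q)\le aq$, and $\Phi$ is continuous.

### 4.2 Proofs of the Upper Bounds

Let $\chi_T$ be smooth, odd, nondecreasing, 1-Lipschitz, equal to the identity on $[-T,T]$, and constant near infinity. Put $u_T=\chi_T(u-\log f)$.

**Lemma 1** *Under (A), if $\|\phi\|_\infty\le c$, then*
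$$\log E\exp\int_0^n\phi\,(u-Eu)\le C\int_0^n\phi^2 .$$
*The same holds for $u-u_T$, with $C$ replaced by a constant that tends to zero as $T\to\infty$.*

**Proof.** We use the Gaussian Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015). It states that if orthogonal projections satisfy $\sum\Pi_i\le pI$, then
$$E\prod g_i(\Pi_i\xi)\le\prod\{Eg_i(\Pi_i\xi)^p\}^{1/p}\qquad\text{for all }g_i\ge0 .$$

Let $\Pi_x$ project onto the row space of the map $\xi\mapsto F(x)\in\mathbb R^2$. If $x$ is at distance at least one from $(n/2)\mathbb Z$, the covariance of $F(x)$ is at least $I/4\kappa$. Then $|\Pi_x\xi|^2\le4\kappa|F(x)|^2$. At most four points of a shifted Fourier grid are excluded, so (9) gives $\sum_i\Pi_{i+s}\le(4\kappa^2+4)I$.

Apply the inequality on each shifted grid, use (10), and average over $s\in[0,1]$ by convexity of $Y\mapsto\log Ee^Y$. For the last assertion, the centered version $Y$ of $u(x)-u_T(x)$ has $EY^2e^{|Y|/8}\to0$ uniformly as $T\to\infty$, again by (10). ∎

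It follows that at every location
$$P\{|y_{j,k}-Ey_{j,k}|>t\}\le2\exp\{-c\min(t^2,t\sqrt L)\}. \tag{11}$$
In cases (b)–(d) this is at most $n^{-c}$. With $\beta$ small, it disposes of the locations that are not ordinary.

#### Case (a)

Let $N(r)$ be the number of zeros of $F$ in $|z-x_0|\le r$.

**Lemma 2** *For $2r\le m\le n^{1/4}$,*
$$P\{\Omega,\ N(r)\ge m\}\le\big[M^{2m}(Cr/m)^{m^2}\big]^{1/2}.$$
*If $k$ is ordinary and $m=o(\lambda)$, the square root can be omitted.*

**Proof.** Divide out $m$ of the zeros and apply the maximum principle on $|z-x_0|=m$. This gives $|F|\le M(Cr/m)^m$ on $|z-x_0|\le r$. By Cauchy's estimate,
$$|F^{(l)}(x_0)|\le MC^m(r/m)^{m-l},\qquad 0\le l<m .$$
This polydisc has volume at most $M^{2m}(Cr/m)^{m^2}$. By Anderson's inequality we may replace $X$ by $\kappa^{-1/2}\xi$.

For complex white noise, the covariance of these derivatives is at least $C^{-m}I$. Indeed, by Markov's inequality for polynomials, the mean square over the $\tau_t$ of a polynomial of degree less than $m$ is at least $cm^{-2}$ times its squared supremum on $[-\pi,\pi]$. This in turn is at least $C^{-m}$ times the squared norm of its coefficients. The joint density is therefore at most $C^{m^2}$.

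If two independent real samples $\xi,\xi'$ both give points of the polydisc, then $\xi+i\xi'$ gives a point of its double. This proves the first bound.

At an ordinary location, summation by parts gives $EF^{(l)}(x_0)F^{(l')}(x_0)=O(C^mn^{-\beta})$. For $m=o(\lambda)$ this is negligible beside $C^{-m}$. The density bound then holds for the real sample itself. ∎

Put $U(w)=\int\psi(x)\log|x-w|\,dx$ for $w\in\mathbb C$. The two vanishing moments give $|U(w)|\le C/(1+|w|^2)$, and the maximum principle gives $|U|\le b$. They also annihilate the linear terms in Hadamard's factorization, so
$$S_k=2L\sum_{F(w)=0}U\big((w-x_0)/L\big). \tag{12}$$

We have $m_*/L\to\infty$ and $m_*^2\log(m_*/L)\sim\lambda$. Fix a large dyadic number $s_0$. On $\Omega$ the following hold.

- By Lemma 2, $N(s_0L)\le(1+\varepsilon/2)m_*$, except with probability $n^{-1-c}$ at an ordinary location and $n^{-1/2}$ at any other.
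- By Lemma 2, $N(sL)\le sm_*$ for all dyadic $s_0\le s\le\lambda$, except with probability $n^{-3}$.
- If $|F(x_0)|\ge n^{-3}$, Jensen's formula gives $N(sL)\le C(sL+\lambda)\le sm_*$ for all $s>\lambda$. The condition fails with probability $O(n^{-3})$.

Summing (12) over dyadic annuli gives $|S_k|\le2Lm_*\{b(1+\varepsilon/2)+C/s_0\}$. A union bound over $k$ proves (7).

#### Case (b)

A *test density* is a smooth function $\nu>-1$ with $\int\nu=0$, supported in $(-A,A)$ for some integer $A$. Its potential $h_\nu(x)=-2\int\log|x-y|\,\nu(y)\,dy$ satisfies
$$\Lambda h_\nu=2\pi\nu,\qquad \mathcal E(h_\nu)=-\iint\log|x-y|\,\nu(x)\nu(y)\,dx\,dy .$$

**Lemma 3** *Let $h$ be admissible with finite mass, and let $g=p_\delta*h$. There are test densities, with $A\to\infty$, such that $h_\nu\to g$ and $2\pi\nu\to\Lambda g$ uniformly, and $\mathcal E(h_\nu)\to\mathcal E(g)$.*

**Proof.** The function $g$ lies in every $L^2$ Sobolev space, and (3) gives $\Lambda g\ge-2\pi$. Its Hilbert transform $\tilde g$ is bounded and satisfies $\tilde g'=\Lambda g$. Take a smooth cutoff $0\le\chi\le1$, supported in $(-1,1)$ and equal to one near zero. Set
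$$\nu=\frac{1-\eta}{2\pi}\big(\chi(\cdot/A)\,\tilde g\big)'.$$
Then $\nu\ge-1+\eta-O(1/A)$. As $A\to\infty$, $h_\nu\to(1-\eta)g$ in the Sobolev space of order two. Now let $\eta\to0$. ∎

For a test density, let $\mu$ have density $1+\nu(x/L)$ on $[-AL,AL]$. Define nodes $z_i$, $|i|\le AL$, by $\mu[-AL,z_i]=i+AL$. This is the usual discretization of a logarithmic potential (Saff and Totik, 1997).

**Lemma 4** *Let $L\asymp\sqrt\lambda$.*

*(i) At an ordinary location, the joint density of $(F(x_0+z_i))_i$ is at most $\exp\{L^2\mathcal E(h_\nu)+o(L^2)\}$.*

*(ii) There are entire functions $G$ of exponential type at most $\pi$ such that $L^{-1}\log|G(Lx)|^2\to-h_\nu(x)$ locally in mean. The left side is at most $-h_\nu(x)+o(1)$ uniformly for $|x|\le L^2$, and $|G(x)|\le C/x^2$ for $|x|\ge L^3$.*

**Proof.** Successive nodes are separated by distances bounded above and away from zero. Comparing monotone sums with integrals gives, for real $|z|\le L^3$,
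$$\sum_i\log|z-z_i|=\int\log|z-y|\,d\mu(y)+\log\min\{1,\min_i|z-z_i|\}+O(\log L). \tag{13}$$
The same holds for the integers of $[-AL,AL]$ and Lebesgue measure $\mu_0$ on that interval. Put
$$\Theta(z)=\frac{\sin\pi z}{\prod_{|l|\le AL}(z-l)},\qquad G(z)=\Theta(z)\prod_{|i|<AL}(z-z_i).$$
The first two assertions of (ii) follow from (13). For the last, pair $z-z_i$ with $z-i$. Two factors remain in the denominator.

For (i), let $B_{il}=\operatorname{sinc}(z_i-l)$ for $|i|,|l|\le AL$. Each function $\operatorname{sinc}(z-l)$ is $\Theta(z)$ times a polynomial of degree $2AL$, and $B=I$ when $z_i=i$. Hence
$$|\det B|=\prod_{i<l}\frac{z_l-z_i}{l-i}\ \prod_i\frac{|\Theta(z_i)|}{|\Theta(i)|}.$$
By (13),
$$2\log|\det B|=\iint\log|x-y|\,d(\mu-\mu_0)\,d(\mu-\mu_0)+O(L\log L)=-L^2\mathcal E(h_\nu)+o(L^2).$$
Lagrange interpolation also gives $\|B^{-1}\|\le L^{O(L)}=n^{o(1)}$.

By the sampling theorem, the covariance matrix $(\operatorname{sinc}(z_i-z_l))$ of $(\zeta(z_i))$ is at least $BB^T$. For white noise, the real covariance of $(F(x_0+z_i))$ differs from that of $(\zeta(z_i))$ by at most $n^{-\beta+o(1)}$. Under (A) it is therefore at least $1/2\kappa$ times the latter. The density is at most $C^L(\det B)^{-2}$. ∎

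The constraint (3) holds for every sample. To see this, write $u$ as a constant plus at most $n$ terms $\log|1-we^{2\pi ix/n}|^2$ with $|w|\le1$. Convolution with $p_y$ replaces $w$ by $rw$, where $r=e^{-2\pi y/n}$. Since
$$|1-rw|^2-r|1-w|^2=(1-r)(1-r|w|^2)\ge0,$$
we have $p_y*u\ge u-2\pi y$ everywhere. On $\Omega$, therefore,
$$h_n(x)=\{\log M^2-u(x_0+Lx)\}/L$$
is admissible, and $S_k=-L^2\int\psi h_n$.

Apply Lemma 1 to a small negative multiple of the periodization of $\{1+(x-x_0)^2/L^2\}^{-1}$. It shows that $\int h_n(x)(1+x^2)^{-1}dx\le C_1$, except with probability $n^{-3}$. Let $\mathcal C$ be the set of admissible measures that satisfy this bound. By Fatou's lemma, $\mathcal C$ is compact in the vague topology.

We claim that every $h\in\mathcal C$ with $J(h)>q'$ has a neighborhood $\mathcal N$ in $\mathcal C$ such that, at ordinary locations and for large $n$,
$$P\{\Omega,\ h_n\in\mathcal N\}\le e^{-q'L^2}. \tag{14}$$

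First choose a test density with
$$\int_{(-A,A)}(1+\nu)\,dh-\mathcal E(h_\nu)>q'. \tag{15}$$
If $h$ has infinite mass, take $\nu=0$ and $A$ large. Otherwise use Lemma 3 with $g=p_{\delta'}*h$. By Fourier transformation, $(2\pi)^{-1}\int\Lambda g\,dh\ge2\mathcal E(g)$. So the left side of (15) has limit at least $\int h+\mathcal E(g)$, which increases to $J(h)$ as $\delta'\to0$.

Next choose $\delta$ so small that (15) holds with $(p_\delta*h-8\delta)\,dx$ in place of $dh$. By Fatou's lemma, there is a neighborhood $\mathcal N$ whose members $h'$ satisfy $p_\delta*h'>p_\delta*h-\delta$ on $[-A,A]$. If $h_n\in\mathcal N$, then (3) gives
$$|F(x_0+z_i)|^2\le M^2\exp\big[-L\{p_\delta*h(z_i/L)-8\delta\}\big]\qquad\text{for all }i .$$
Multiply the volume of this polydisc by the density bound in Lemma 4(i). Since $L\log M=o(L^2)$, we obtain (14).

The set $\{h\in\mathcal C:|\int\psi h|\ge(1+\varepsilon/2)\Phi(q)\}$ is compact, and $J>q$ at each of its points. A finite cover and (14) bound its probability by $n^{-1-c}$. This proves (7).

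#### Cases (c) and (d)

By Jensen's inequality,
$$Ee^{\theta S_k}\le\sup_{0\le s<1}E\prod_i|F(x_0+i+s)|^{2\theta\psi_i},\qquad\psi_i=\psi\big((i+s)/L\big). \tag{16}$$
There are $O(L)$ factors. At an ordinary location, the real covariance matrix of these ordinates lies between $cI$ and $CI$. Their density is thus at most $e^{CL}$ times that of independent, identically distributed circular Gaussian variables.

For fixed $|\theta|<1/a$ it follows that $Ee^{\theta S_k}\le e^{O(L)}$. In case (c), $L=o(\lambda)$, and Chernoff's bound with $|\theta|$ close to $1/a$ proves (7).

In case (d), use (B) to choose finitely many frequencies between which $f$ varies by at most $\eta$. Discard by (11) the locations within $n^\beta$ of them. With $x_i=x_0+i+s$, the variance of $\operatorname{Re}\sum v_iF(x_i)$ is
$$\frac14\int_0^n\Big|\sum_i\{v_iK(x_i-y)+\bar v_iK(x_i+y)\}\Big|^2f(y)\,dy .$$
The region farther than $n^\beta/2$ from $\pm x_0$ contributes $o(|v|^2)$. So the variance is $\frac12f(x_0)|v|^2\{1+O(\eta)+o(1)\}$.

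The density factor now improves to $e^{C\eta L}$, and $|ES_k|\le C\eta L$. We have $\sum\psi_i=o(L)$, and the power series of $\log\Gamma$ gives
$$\log\Gamma(1+x)\le-\gamma_Ex+\frac{\pi^2x^2}{12(1-|x|)},\qquad|x|<1 .$$
Hence (16) yields
$$\log Ee^{\theta(S_k-ES_k)}\le L\Big\{\frac{\pi^2\theta^2}{12(1-a|\theta|)}+C\eta+o(1)\Big\}.$$
Put $\lambda'=(1+\varepsilon)\lambda$. Chernoff's bound shows that $|S_k-ES_k|$ exceeds $\pi\sqrt{L\lambda'/3}+a\lambda'$ with probability at most $\exp\{-\lambda'+C\eta L+o(L)\}$. Taking $\eta$ small proves (7).

#### Case (e)

At each level, $O(1)$ wavelets have support meeting $(n/2)\mathbb Z$, and (11) handles them. Let $\phi$ be any other function $L^{-1/2}\psi(x/L-k)$, or a sum of two with disjoint supports in $(0,n/2)$. Put $Y=\int\phi\,(u_T-Eu_T)$. We first show that, uniformly,
$$\operatorname{Var}Y=\sigma_T^2\int\phi^2+o(1),\qquad \sigma_T^2=\int\operatorname{Cov}\big(\chi_T(\log|\zeta(0)|^2),\chi_T(\log|\zeta(x)|^2)\big)dx. \tag{17}$$

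Let $r(x,x')=EF(x)\overline{F(x')}$. By (9), both the supremum and the $L^2[0,n]$ norm of $r(x,\cdot)-f(x)K(x-\cdot)$ are at most
$$\Big\{\int_0^nK(x-y)^2\big(f(y)-f(x)\big)^2dy\Big\}^{1/2}.$$
This is always bounded. By (B), it is at most $\eta$ outside a bounded number of intervals of bounded length in each period.

The unit neighborhoods of $(n/2)\mathbb Z$ contribute $O(L^{-1/2})$ to $Y$. Elsewhere, $u_T(x)$ is an even function of $F(x)$, so its Hermite expansion gives
$$|\operatorname{Cov}(u_T(x),u_T(x'))|\le C\{|r(x,x')|^2+|r(x,-x')|^2\}.$$
In the double integral for the variance, the exceptional intervals therefore contribute $O(1/L)$. Pairs with $|x-x'|>\Delta$ contribute $O(1/\Delta+\eta^2)+o(1)$.

For the remaining pairs, after removing bounded neighborhoods of $(n/2)\mathbb Z$, the covariance of $F/\sqrt f$ is within $O(\eta)+o(1)$ of that of $\zeta$. Let $n\to\infty$, then $\eta\to0$, then $\Delta\to\infty$. This gives (17). Dominated convergence and the formula in Section 2.1 give $\sigma_T\to\sigma$.

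Regard $Y$ as a function of $\xi$. By (9), $|\nabla Y|\le C_T$ and $\|\nabla^2Y\|\le C_T/\sqrt L$. We use the Gaussian covariance identity, as in Chatterjee (2009):
$$E\,Ye^{\theta Y}=\theta\,E\,De^{\theta Y},\qquad D(\xi)=\int_0^1\big\langle\nabla Y(\xi),\,E_{\xi'}\nabla Y(s\xi+\sqrt{1-s^2}\,\xi')\big\rangle ds .$$
Here $\xi'$ is an independent copy of $\xi$. We have $ED=\operatorname{Var}Y$, and $D$ has Lipschitz constant $C_T/\sqrt L$.

By the Gaussian logarithmic Sobolev and transportation inequalities (Ledoux, 2001), the law tilted by $e^{\theta Y}$ is within Wasserstein distance $|\theta|\sup|\nabla Y|$ of the standard normal law. Tilting thus changes the mean of $D$ by $O(|\theta|/\sqrt L)$. Integrating in $\theta$,
$$\log Ee^{\theta Y}=\tfrac12\theta^2\operatorname{Var}Y+O(|\theta|^3/\sqrt L). \tag{18}$$
For $|\theta|=O(\sqrt{\lambda_j})$ the error is $o(\lambda_j)$.

For any $\eta>0$ and large $T$, Lemma 1 shows that the centered coefficient of $u-u_T$ exceeds $\eta\sqrt{\lambda_j}$ in modulus with probability at most $e^{-2\lambda_j}$. Chernoff's bound from (18) and a union bound now prove (7).

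### 4.3 Proofs of the Lower Bounds

In cases (a)–(c) we place a trough at a random location and show that the law of the data hardly changes. This is the second moment method of detection theory (Ingster and Suslina, 2003).

**Lemma 5** *Assume (A) and $L\le\lambda$. Let $H=H_n\ge0$ be Lipschitz and supported in $[-\lambda^2,\lambda^2]$, with $\max H=o(\lambda)$ and $J(H)\le(1-\eta)\lambda$ for a fixed $\eta\in(0,1)$. There are centered Gaussian laws $Q_k$ for $X$, indexed by a set of locations, whose average is at total variation distance $o(1)$ from $P$. The functions $V_k(x)=E_{Q_k}|F(Lk+x)|^2$ have the following properties.*

*(i) $V_k\le\kappa$, and on any interval of length $\ell$,*
$$\int\log^+(V_ke^H)\le\ell\log(1+\kappa+2\kappa\lambda/\ell).$$

*(ii) If $G$ is entire of exponential type at most $\pi$ and $|G(x)|\le n^{1/4}/(1+x^2)$ on $\mathbb R$, then for $|x|\le\lambda^2$,*
$$V_k(x)\ge\frac{c\,|G(x)|^2}{1+\int|G|^2e^H}.$$

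**Proof.** Define the Toeplitz matrix $\mathsf T(w)$ by $v^*\mathsf T(w)v=\int_0^n|F_v|^2w$. For a real Lipschitz symbol $g$ with Fourier coefficients $g_l$,
$$\log\det\mathsf T(e^g)\le ng_0+\sum_{l\ge1}l|g_l|^2. \tag{19}$$
This is the strong Szegő theorem together with the fact that $e^{-ng_0}\det\mathsf T(e^g)$ increases with the size of the matrix (Simon, 2005, Chapters 2 and 6).

For $Lk\in[n/8,3n/8]$, let $H_k$ be the $n$-periodization of $H(x-Lk)+H(-x-Lk)$. Put $W_k=\mathsf T(e^{H_k}-1)$. Cross terms in $\mathcal E$ between nonnegative functions with disjoint supports are nonpositive. So (19) gives
$$\log\det(I+W_k)\le2J(H).$$

Let $Q_k$ have inverse covariance $\Sigma^{-1}+W_k/\kappa$, and put $A_k=\Sigma^{1/2}W_k\Sigma^{1/2}/\kappa$. The likelihood ratio $R_k=dQ_k/dP$ is at most
$$\det(I+A_k)^{1/2}\le\det(I+W_k)^{1/2}\le n^{1-\eta}.$$
When $\operatorname{tr}A_kA_l<1$, Gaussian integration gives
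$$ER_kR_l=\det\{I-(I+A_k)^{-1}A_kA_l(I+A_l)^{-1}\}^{-1/2}\le(1-\operatorname{tr}A_kA_l)^{-1/2}.$$

Since $e^{\max H}=n^{o(1)}$, we have
$$\sum_l\operatorname{tr}A_kA_l\le\Big\|\sum_lA_l\Big\|\operatorname{tr}A_k\le n^{o(1)}.$$
A greedy selection therefore yields at least $n^{1-\eta/2}$ locations with $\operatorname{tr}A_kA_l\le n^{-\eta/4}$ for all distinct pairs. The average of their likelihood ratios has mean one and second moment $1+o(1)$. This proves the assertion about total variation.

The covariance of $Q_k$ lies between $\kappa^{-1}(I+W_k)^{-1}$ and $\kappa(I+W_k)^{-1}$. The upper bound gives $V_k\le\kappa$ and
$$\int V_k(e^H-1)\le\kappa\operatorname{tr}W_k(I+W_k)^{-1}\le\kappa\log\det(I+W_k)\le2\kappa\lambda .$$
Jensen's inequality proves (i).

The lower bound and the Cauchy–Schwarz inequality give, for every nonzero $v\in\mathbb C^n$,
$$V_k(x)\ge\frac{|F_v(Lk+x)|^2}{\kappa\int_0^n|F_v|^2e^{H_k}} .$$
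By Poisson summation we may take $F_v(Lk+x)=\sum_l(-1)^lG(x+ln)$. This differs from $G$ by $O(n^{-7/4})$ on $[-n/2,n/2]$, and it is $O(n^{-7/4})$ on the reflected trough. So (ii) holds when $|G(x)|\ge1/n$. Otherwise it follows from $V_k\ge e^{-\max H}/\kappa$. ∎

By (10), under $Q_k$,
$$S_k=\int\psi(x/L)\log V_k(x)\,dx+O_P(L), \tag{20}$$
uniformly in $k$. In cases (a)–(c), $t\sqrt L/L\to\infty$. To prove (8), it is therefore enough to choose $H$ so that the integral in (20) has modulus at least $(1-C\varepsilon)t\sqrt L$.

#### Case (a)

Choose $w\in\mathbb R$ with $|U(w)|=b$. Let $m=\lfloor(1-\varepsilon)m_*\rfloor$ and $r=2m/\pi$. Set
$$H(x)=2m\log^+\frac r{\max(|x-Lw|,\varepsilon L)},\qquad G(x)=\sin^m\Big(\frac{x-Lw}r\Big)\operatorname{sinc}^2\Big(\frac{x-Lw}4\Big).$$
By Dirichlet's principle, $\mathcal E(H)$ is at most $1/8\pi$ times the Dirichlet integral of the radial extension of $H$ to the plane. Hence
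$$J(H)\le O(m^2)+m^2\log(r/\varepsilon L)=\{(1-\varepsilon)^2+o(1)\}\lambda .$$
Also $\max H=o(\lambda)$, so Lemma 5 applies.

We have $|G|^2e^H\le\operatorname{sinc}^4((x-Lw)/4)$. Over the support of $\psi(\cdot/L)$,
$$\int\big|\log|G|^2+H\big|\le4\varepsilon mL+O(L^3/m+L\log L).$$
Parts (i) and (ii) of Lemma 5 then give $\int|\log V_k+H|\le(4\varepsilon+o(1))mL$ over that support. Finally,
$$-\int\psi(x/L)H(x)\,dx=2mL\,U(w)+O(\varepsilon mL).$$
This proves (8).

#### Case (b)

By scaling and Poisson smoothing, there is an admissible $g=p_\delta*h$ with $J(g)<q$ and $|\int\psi g|\ge(1-\varepsilon)\Phi(q)$. It is Lipschitz and vanishes at infinity. Take $H(x)=L\{g(x/L)-\varepsilon\}_+$. Then $J(H)\le L^2J(g)$, so Lemma 5 applies.

By Lemma 3, choose $\nu$ with $\|h_\nu-g\|_\infty\le\varepsilon$. The function $G$ of Lemma 4(ii) has $\int|G|^2e^H\le e^{(\varepsilon+o(1))L}$. Parts (i) and (ii) of Lemma 5 give
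$$-g(x)-2\varepsilon\le L^{-1}\log V_k(Lx)\le-g(x)+\varepsilon,$$
up to errors that tend to zero in mean on the support of $\psi$. The integral in (20) is therefore $-L^2\{\int\psi g+O(\varepsilon)\}$. This proves (8).

#### Case (c)

Changing the sign of $\psi$ if necessary, take an open interval $\mathcal I$ on which $\psi\le-(1-\varepsilon)a$. Let $\chi\ge0$ be smooth, with compact support in $\mathcal I$ and integral one. Put $d=(1-\varepsilon)\lambda/L$ and $H(x)=d\,\chi(x/L)$. Then $d\to\infty$, $d=o(L)$, and
$$J(H)=dL+O(d^2)=(1-\varepsilon+o(1))\lambda .$$

By Lemma 5(i), the interval $L\mathcal I$ contributes at least $(1-\varepsilon)adL-O(L\log d)$ to the integral in (20).

For $x$ in the rest of the support, apply Lemma 5(ii) with $G(z)=\operatorname{sinc}^m((z-x)/m)$ and $m=\lceil\max H\rceil+2$. The support of $H$ is at distance at least $cL\ge m$ from $x$, so $\int|G|^2e^H\le Cm$. Hence $c/m\le V_k(x)\le\kappa$, and this part contributes $O(L\log d)=o(\lambda)$. This proves (8).

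#### Case (e)

Choose at least $ce^{\lambda_j}$ wavelets with disjoint supports in $(0,n/2)$. Let $Y_k$ be their centered coefficients for $u_T$, and put $t'=(1-\varepsilon)\sigma_T\sqrt{2\lambda_j}$. By (17), (18) and the Gärtner–Ellis theorem, uniformly in $k$,
$$P\{Y_k>t'\}=\exp\{-(1-\varepsilon)^2\lambda_j+o(\lambda_j)\}.$$
Chernoff's bound for $Y_k+Y_l$ gives, for $k\ne l$,
$$P\{Y_k>t',\,Y_l>t'\}\le\exp\{-2(1-\varepsilon)^2\lambda_j+o(\lambda_j)\}.$$
The second moment inequality yields $P\{\max Y_k>t'\}\ge e^{-o(\lambda_j)}$.

The maximum is a $C_T$-Lipschitz function of $\xi$. By Gaussian concentration, it exceeds $t'-o(\sqrt{\lambda_j})$ with probability tending to one. The coefficients of $u-u_T$ were bounded after (18). Taking $T$ large proves (8).

### 4.4 Proofs of the Theorems and Corollaries

**The limits of $\Phi$.** Let $q_i\to\infty$. For each $q_i$ there are arbitrarily large dyadic $L$ and $n$ with $\lambda/L^2\to q_i$. Apply case (b) to white noise and choose $(L_i,n_i)$ far enough out that $Z_j/\{L^{3/2}\Phi(q_i)\}\to1$ in probability along the diagonal sequence.

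This sequence belongs to case (a), so also $Z_j/(2bm_*\sqrt L)\to1$. Hence $\Phi(q_i)\sim b\sqrt{8q_i/\log q_i}$. For $q_i\to0$, require in addition that $q_iL_i\to\infty$ and use case (c). This gives $\Phi(q_i)\sim aq_i$.

Consequently the thresholds of cases (a)–(c) are all asymptotic to $L^{3/2}\Phi(\lambda/L^2)$.

**Proof of Theorem 1.** The middle line of (5) dominates the thresholds of cases (c) and (e), because $\sigma^2<\pi^2/6$. By (7) and a subsequence argument,
$$\max_j\ \lambda_j^2\,P\{Z_j>(1+\varepsilon)t_{j,n}\}\to0 .$$
Since $\sum_j\lambda_j^{-2}$ is bounded, the theorem follows. Cases (a)–(c) used only (A). ∎

**Proof of Theorem 2.** Apply (8) along subsequences. ∎

**Proof of Theorem 3.** The limits of $\Phi$ were proved above, and the statement for fixed $j$ is case (a).

For $L\le\lambda/\rho_n$ we have $t_{j,n}=\lambda^{3/4}q^{-3/4}\Phi(q)$ with $q=\lambda/L^2$. The function $q^{-3/4}\Phi(q)$ is continuous and positive, and it tends to zero at both ends of $(0,\infty)$. Some level has $q\in[1,4)$. Theorems 1 and 2 therefore give both bounds for these levels.

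The other levels have $L>\lambda^{3/4}$. By (11), their largest noise coefficient is $o_P(\lambda^{3/4})$. ∎

**Proof of Corollary 1.** Let $s_1,s_2$ be the singular values of the map $\xi\mapsto F(x)$. Integration in polar coordinates gives
$$Eu(x)+\gamma_E=\log\{(s_1+s_2)^2/2\}=\log E|F(x)|^2+O\big(|EF(x)^2|^2\big). \tag{21}$$
Bounded variation implies (B) and $\gamma(s)=O(1/|s|)$. Thus
$$\int_0^n(E|F|^2-f)^2=n\sum_s\min(1,|s|/n)^2\gamma(s)^2=O(1).$$
Also
$$\int_0^n|EF^2|^2=\frac1n\sum_m\Big\{\sum_{s+t=m}\gamma(s-t)\Big\}^2=O(1),$$
since each inner sum is half the sum or difference of partial Fourier sums of $f$ at $0$ and $\pi$, and these are bounded.

By Cauchy–Schwarz, $Ey_{j,k}-\theta_{j,k}=O(1)$ uniformly. Since $\min_jt_{j,n}\to\infty$, Theorem 1 gives $|y_{j,k}-\theta_{j,k}|\le(1+\varepsilon)t_{j,n}$ for all $j,k$, with probability tending to one. Both assertions follow from the definition of soft thresholding. ∎

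**Proof of Corollary 2.** The grid $R^{-1}\mathbb Z$ is a union of shifted Fourier grids, so (9) and Lemma 1 hold for its Riemann sums. The proofs in case (e) then apply unchanged, since the sums in (17) converge to the same integral as $R\to\infty$. This covers $L>\lambda^2$.

Let $L\le\lambda^2$. With probability tending to one, $\Omega$ holds and $|F|\ge n^{-4}$ at every grid point. No zero is then within $n^{-6}$ of the grid.

On each unit interval, Jensen's formula and the Borel–Carathéodory inequality express $u$ as a sum of $O(\lambda)$ terms $2\log|x-w|$, with $w$ a nearby zero, and a remainder. The remainder and its derivative are $O(\lambda)$. Against the weight $\psi(x/L-k)$, each logarithmic term has quadrature error $O(\lambda R^{-\alpha})$.

The total error in $S_k$ is thus $O(L\lambda^2R^{-\alpha})=o(1)$, uniformly in $j$ and $k$. By (21), $Eu$ is bounded and Lipschitz, so the expectations also differ by $o(1)$. ∎
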